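\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defin}{Definition}
\newtheorem*{problem}{Correlation Clustering}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CW}{\textsc{ClusterWild!}}
\newcommand{\KC}{\textit{KwikCluster}}
\renewcommand{\Pr}{\mathbb{P}}

\begin{document}

\title{A Short Analysis of Coordination-free Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Correlation clustering asks for a partition of $n$ items that contradicts as few pairwise similarity labels as possible. The \CW{} algorithm of Pan, Papailiopoulos, Oymak, Recht, Ramchandran and Jordan builds many clusters at once, without checking whether their centers are adjacent. Their main theorem bounds its expected cost by $(3+\epsilon)\OPT+O(\epsilon n\log^2 n)$.

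We give a short, self-contained proof of the stronger bound $(3+\epsilon)\OPT+\epsilon n$. The proof is a charging argument within a single round, and uses only two elementary facts about random samples. The additive term is optimal up to a constant factor, and the same proof shows that it vanishes after a one-line change to the algorithm.
\end{abstract}

\section{Introduction}

Many clustering tasks, such as merging duplicate records, begin with a noisy verdict of ``similar'' or ``dissimilar'' on every pair of items. {\it Correlation clustering} (CC) records these verdicts as the signs of a complete graph. A pair is a {\it disagreement} of a partition if it is positive and separated, or negative and kept together. The aim is to make few disagreements.

The \KC{} algorithm \cite{ACN} repeatedly turns a random vertex and its positive neighbors into a cluster. Its expected cost is at most three times the optimum, but it forms one cluster at a time. Pan et al.~\cite{Pan} proposed a parallel version, \CW{}, in which an $\epsilon/\Delta$ fraction of the remaining vertices become centers together, $\Delta$ being the current maximum degree. Their main result \cite[Theorem~4]{Pan} is that its expected cost is at most
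\[
(3+\epsilon)\cdot\OPT+O(\epsilon\cdot n\cdot\log^2 n).
\]
Their proof views the algorithm as a serial one on a randomly perturbed graph. It bounds the bad triangles that the perturbation creates per round, multiplies by a separately proved bound on the number of rounds, and handles the original bad triangles with a fractional packing and a hypergeometric estimate.

\paragraph{Our contributions}
We prove the bound $(3+\epsilon)\OPT+\epsilon n$ with no perturbed graph, no bound on the number of rounds, and no binomial or exponential estimates. Each disagreement that the algorithm makes and the optimum avoids is charged to a vertex or to a disagreement of the optimum. In any round, the expected charge to a vertex is at most $\epsilon$ times the probability that it leaves the graph. For a disagreement of the optimum the factor is $2+\epsilon$. Nothing leaves the graph twice, and the theorem follows.

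Here $\epsilon$ is exactly the parameter of the algorithm. The calculation in \cite{Pan} ends at the factor $1+8\epsilon/(1-e^{-4\epsilon})\ge 3+4\epsilon$, which becomes $3+\epsilon$ only after the parameter is rescaled. We invoke no earlier result, not even the guarantee for \KC{}, which is the case $\epsilon=0$.

\paragraph{Notation}
The input $G$ is a complete signed graph on $n$ vertices, and $V$ is the set of vertices not yet clustered. Two vertices are {\it neighbors} if the pair they form is positive. We write $N(v)$ for the set of neighbors of $v$ in $V$, and put $C_v=N(v)\cup\{v\}$ and $\Delta=\max_{v\in V}|N(v)|$. The word ``first'' refers to a uniformly random order $\pi$ of the vertices.

\section{A Parallel Algorithm for Correlation Clustering}

\begin{problem}
Partition the vertices of $G$ into any number of clusters so as to minimize the cost, that is, the number of disagreements. The minimum cost is denoted by $\OPT$.
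\end{problem}

Alg.~\ref{alg:CW} is the bulk-synchronous algorithm analyzed in \cite{Pan}. The members of $\A$ are called {\it active}. As in \cite[Section~2.2]{Pan}, all of them become centers, whether or not they are neighbors.

\begin{algorithm}[H]
\caption{\CW{} \cite{Pan}, with parameter $0\le\epsilon\le1$}
\label{alg:CW}
\begin{algorithmic}[1]
\STATE $V=$ all vertices of $G$; draw $\pi$
\WHILE{$V$ contains a positive pair}
\STATE $\A=$ the first $B=\max\{1,\lfloor\epsilon|V|/\Delta\rfloor\}$ vertices of $V$
\STATE each $v\in\A$ opens a cluster; each $y\in V\setminus\A$ joins its first active neighbor, if it has one
\STATE delete the clustered vertices from $V$
\ENDWHILE
\STATE make each vertex left in $V$ a singleton
\end{algorithmic}
\end{algorithm}

The batch size is left unrounded in \cite{Pan}. Our approximation bound needs only that $B=1$ or $B\le\epsilon|V|/\Delta$, so it also holds if $\Delta$ is replaced by an upper bound.

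A {\it round} is one pass through the loop. It reveals only a prefix of the order on $V$, and that prefix is then deleted. Hence, given all earlier rounds, the order on $V$ is still uniformly random.

\section{Theoretical Guarantees}

We recall the number of rounds, and then prove the approximation guarantee in full. Two side results, Lemma~\ref{lem:rounds} and Proposition~\ref{prop:lower}, are proved in the Appendix. Neither is used in the main proof.

\subsection{Number of rounds}

\begin{lem}[\cite{Pan}]\label{lem:rounds}
Let $\epsilon>0$, and let $\Delta_0\ge1$ be the initial value of $\Delta$. With probability at least $1-1/n$, \CW{} uses $O(\epsilon^{-1}\log n\cdot\log(2\Delta_0))$ rounds.
\end{lem}

\subsection{Approximation ratio}

\begin{theo}\label{thm:main}
The expected cost of \CW{} is at most $(3+\epsilon)\cdot\OPT+\epsilon\cdot n$.
\end{theo}

Let $M$ be the set of disagreements of a fixed optimal clustering of $G$. Until the final step of the proof we consider one round, and condition on all earlier ones.

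\begin{defin}
A set $S\subseteq V$ is \emph{hit} if it contains an active vertex. Its first vertex is then active, and is said to \emph{lead} $S$. A \emph{bad triangle} is a triple in $V$ with exactly two positive pairs.
\end{defin}

No clustering agrees with all three pairs of a bad triangle, so every bad triangle contains a pair of $M$. A vertex $y$ is clustered in this round exactly when $C_y$ is hit. A pair $xy$ in $V$ is {\it settled} if $x$ or $y$ is clustered in this round, that is, if $C_x\cup C_y$ is hit.

We use two facts about the sample:
\begin{align}
\Pr(v\text{ leads }S)&=\frac{1}{|S|}\,\Pr(S\text{ hit}) &&\text{for }v\in S,\label{eq:sym}\\
\Pr(u\text{ active},\ S\text{ hit})&\le\frac{\epsilon}{\Delta}\,\Pr(S\text{ hit}) &&\text{for }u\notin S.\label{eq:neg}
\end{align}
Fact \eqref{eq:sym} holds by symmetry among the members of $S$. For the same reason it remains true if the event ``$u$ active,'' with $u\notin S$, is added on both sides. In \eqref{eq:neg}, the left side is zero if $B=1$. Otherwise $u$ is active with probability at most $\epsilon/\Delta$. Conditioning on this cannot make $S$ more likely to be hit, since $\A\setminus\{u\}$ is a uniform sample of $V\setminus\{u\}$ of size $B-1$ when $u$ is active, and of size $B$ when it is not.

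\subsubsection{Charging the mistakes}

Call a settled pair $xy$ a {\it mistake} if it is a disagreement of the output and is not in $M$. We charge each mistake by one of two rules.

\medskip\noindent
{\it Rule 1: an endpoint, say $x$, is active.} The cluster of $x$ lies inside $C_x$, so $xy$ must be positive, with $y$ outside that cluster. Then $C_y\setminus\{x\}$ is hit, for otherwise $y$ would have joined $x$. Charge the mistake to the vertex $y$.

\medskip\noindent
{\it Rule 2: neither endpoint is active.} Let $z$ lead $C_x\cup C_y$, so $z\ne x,y$. Each of $x,y$ joins $z$ if and only if it is a neighbor of $z$, and at least one does. If both do, the mistake $xy$ is negative, and if only one does, it is positive. Either way $xyz$ is a bad triangle, so $xz$ or $yz$ is in $M$. Charge the mistake to one such pair.

\subsubsection{Bounding the charges}

\begin{lem}\label{lem:vertex}
The expected charge to a vertex $y\in V$ is at most $\epsilon\cdot\Pr(y\text{ is clustered})$.
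\end{lem}

\begin{proof}
By Rule 1 and \eqref{eq:neg}, it is at most
\[
\sum_{x\in N(y)}\Pr(x\text{ active},\ C_y\setminus\{x\}\text{ hit})\le\Delta\cdot\frac{\epsilon}{\Delta}\,\Pr(C_y\text{ hit}).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:pair}
The expected charge to a pair $uv\in M$ with $u,v\in V$ is at most $(2+\epsilon)\cdot\Pr(uv\text{ is settled})$.
\end{lem}

\begin{proof}
Let $h=\Pr(uv\text{ is settled})$. Every subset of $C_u\cup C_v$ is hit with probability at most $h$. Let $t$ be the number of bad triangles that contain $uv$. Rule 2 charges $uv$ with $z=v$ only if $v$ leads $N(u)\cup\{v\}$, and the mistake is then $uw$ for one of the $t$ bad triangles $uvw$. The case $z=u$ is symmetric. So the expected charge is at most $tq$, where
\[
q=\Pr\big(v\text{ leads }N(u)\cup\{v\}\big)+\Pr\big(u\text{ leads }N(v)\cup\{u\}\big).
\]
If $uv$ is negative, then $t=|N(u)\cap N(v)|$, and \eqref{eq:sym} gives $tq\le2h$.

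If $uv$ is positive, put $X=N(u)\setminus N(v)$, $Y=N(v)\setminus N(u)$ and $S=X\cup Y$. The sets $X\ni v$ and $Y\ni u$ are disjoint, each has size at most $\Delta$, and $|S|=t+2$. Let $E=\{v\text{ leads }X\}$ and $F=\{u\text{ leads }Y\}$, so that $q\le\Pr(E)+\Pr(F)$. When $E$ holds, $S$ is led by $v$ or by a member of $Y$, and the members of $Y$ are interchangeable. The same reasoning applies to $F$, so
\begin{align*}
\Pr(E)&=\Pr(v\text{ leads }S)+|Y|\cdot\Pr(E,\ u\text{ leads }S),\\
\Pr(F)&=\Pr(u\text{ leads }S)+|X|\cdot\Pr(F,\ v\text{ leads }S).
\end{align*}
The two rightmost events partition $E\cap F$. Adding and using \eqref{eq:sym},
\[
q\le\frac{2h}{t+2}+\Delta\cdot\Pr(E\cap F).
\]
The event $E\cap F$ requires $u,v\in\A$. Given such a set $\A$, its internal order is uniform. With $a=|\A\cap X|\ge1$ and $b=|\A\cap Y|\ge1$, we therefore have
\[
\Pr(E\cap F\mid\A)=\frac1{ab}\le\frac1{a+b-1}=\Pr(v\text{ leads }S\setminus\{u\}\mid\A).
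\]
Averaging over $\A$, and applying \eqref{eq:sym} and then \eqref{eq:neg},
\[
\Pr(E\cap F)\le\Pr(u\text{ active},\ v\text{ leads }S\setminus\{u\})
=\frac{\Pr(u\text{ active},\ S\setminus\{u\}\text{ hit})}{t+1}
\le\frac{\epsilon}{\Delta}\cdot\frac{h}{t+1}.
\]
Hence $tq\le(2+\epsilon)h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The pairs left in $V$ after the loop are negative and are separated. So every disagreement of the output lies in $M$ or is charged in some round. Average Lemmas~\ref{lem:vertex} and~\ref{lem:pair} over the earlier rounds, and sum over the at most $n$ rounds. A vertex is clustered at most once and a pair is settled at most once. The expected total charge is thus at most $\epsilon$ per vertex and $2+\epsilon$ per pair of $M$, and the expected cost is at most $|M|+(2+\epsilon)|M|+\epsilon n$.
\end{proof}

\paragraph{Remark}
Most of the proof of Lemma~\ref{lem:pair} serves only to make the coefficient of $\epsilon$ equal to one. For the factor $3+4\epsilon$, already no worse than the one computed in \cite{Pan}, a single line suffices. Let $W$ be the set of the $t\le2\Delta$ vertices that form a bad triangle with $uv$. By \eqref{eq:sym} and \eqref{eq:neg},
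\[
tq\le 2t\,\Pr(v\text{ active})\le2t\,\Pr(v\text{ leads }W\cup\{v\})+2t\,\Pr(v\text{ active},\ W\text{ hit})\le(2+4\epsilon)h.
\]

\subsection{The additive term}

For \CW{} itself, the term $\epsilon n$ is of the right order.

\begin{prop}\label{prop:lower}
If the positive pairs of $G$ form a perfect matching, then $\OPT=0$ and the expected cost of \CW{} is at least $\epsilon n/8-1/2$.
\end{prop}

This term comes entirely from Rule 1, which is needed only because an active vertex keeps its own cluster even when a neighbor precedes it. Treating all vertices alike removes it.

\begin{cor}\label{cor:variant}
Replace line 4 of Alg.~\ref{alg:CW} by the following: each $y\in V$ for which $C_y$ is hit takes the leader of $C_y$ as its label, and vertices with equal labels form a cluster. The number of rounds is unchanged, and the expected cost is at most $(3+\epsilon)\cdot\OPT$.
\end{cor}

\begin{proof}
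Each round deletes the same vertices as before. Let $xy$ be a mistake, and let $z$ lead $C_x\cup C_y$. Then $x$ has label $z$ if and only if $z\in C_x$, and likewise for $y$. If $z$ were $x$ or $y$, the two would share a cluster exactly when $xy$ is positive, and $xy$ would not be a mistake. So $z\ne x,y$, and the argument of Rule 2 applies to every mistake. Lemma~\ref{lem:pair} holds as before, and no vertex is charged.
\end{proof}

\section{Related Work}

The CC problem and the use of bad triangles as a lower bound are due to Bansal, Blum and Chawla \cite{BBC}. Ailon, Charikar and Newman \cite{ACN} attributed each disagreement of \KC{} to a bad triangle through a center, and Rule 2 is their idea. Passing the charge on to a disagreement of the optimum is also standard; see \cite{DMN} for a recent use. Comparing the cost of a step with the optimal or LP cost of the pairs it settles appears in \cite{CMSY,CM}. Fact \eqref{eq:sym} is the symmetry behind min-wise hashing \cite{Broder}.

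The closest arguments are those of Chierichetti, Dalvi and Kumar \cite{CDK}, whose algorithm rejects adjacent active vertices, and of Pan et al.~\cite{Pan}, who build on it. From this line of work we take the idea of weighing the bad triangles on a pair against the probability that one of their vertices becomes active. What we add is the charge to vertices, which replaces both the perturbed graph and the count of rounds, and the symmetry argument of Lemma~\ref{lem:pair}, which replaces the hypergeometric estimate.

A second approach reproduces the output of \KC{} exactly, through a parallel greedy maximal independent set \cite{BFS,FN}. The algorithm {\it C4} of \cite{Pan} is of this kind, so its ratio of $3$ is the case $\epsilon=0$ of Theorem~\ref{thm:main}. Truncated forms of \KC{} give $(3+\epsilon)$-approximations in a constant number of rounds or in a single streaming pass \cite{BCMT,CKLPU,CM,DMM}. These need far fewer rounds or passes than \CW{}. However, their centers are never neighbors, and their analyses do not cover it. We know of no proof of the \CW{} guarantee besides the one in \cite{Pan}. Pointing each vertex $y$ to the first member of $C_y$, as in Corollary~\ref{cor:variant}, is also the first step of the streaming $5$-approximation in \cite{BCMT2}.

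\section{Conclusions and Future Directions}

The approximation guarantee of \CW{} follows from a one-round charging argument, which also removes the factor $\log^2n$ from the additive term. We have not revisited the running-time estimates of \cite{Pan}. Our proof uses synchronization to ensure that every round starts from a uniformly random order. It would be interesting to find assumptions on thread delays under which analogues of \eqref{eq:sym} and \eqref{eq:neg} hold for the asynchronous version of the algorithm.

\appendix
\section{Proofs of the Side Results}

\subsection{Number of rounds}

\begin{proof}[Proof of Lemma~\ref{lem:rounds}]
This is the degree-halving argument of \cite{CDK,Pan}. Suppose that $1\le\Delta\le D$, so that $B\ge\epsilon|V|/(2D)$. A vertex with more than $D/2$ neighbors survives the round with probability at most
\[
\Big(1-\frac{D}{2|V|}\Big)^{B}\le e^{-\epsilon/4}.
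\]
Degrees never increase. By a union bound, after $\lceil12\epsilon^{-1}\ln n\rceil$ rounds no vertex of degree above $D/2$ remains, except with probability at most $n^{-2}$. Apply this with $D=\Delta_0,\Delta_0/2,\ldots$. After $\lfloor\log_2\Delta_0\rfloor+1\le n$ such phases no positive pair is left, except with probability at most $1/n$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We may assume $\epsilon>0$. In every round, the positive pairs in $V$ form a perfect matching and $\Delta=1$. A matched pair is deleted when at least one endpoint is active, which has probability at most $2B/|V|$. It is a disagreement when both are active, which has probability $B(B-1)/(|V|(|V|-1))$. If $|V|\ge4/\epsilon$, then $B-1\ge\epsilon|V|-2\ge\epsilon|V|/2$, so the second probability is at least $\epsilon/4$ times the first. The rounds that start with $|V|\ge4/\epsilon$ delete at least $n/2-2/\epsilon$ matched pairs in total. Summing over these rounds, the expected cost is at least $\frac{\epsilon}{4}\big(\frac n2-\frac2\epsilon\big)=\epsilon n/8-1/2$.
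\end{proof}

\end{document}
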